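# Two-Layer ReLU Networks as Universal Bridges: Gradient Descent Simulates Every Efficient Ridge-Query Learner on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

One account of in-context learning holds that a transformer runs gradient descent on a neural network, which serves as a bridge to the function class being learned. This account leaves open what gradient descent on the bridge can learn. We settle the question for two-layer ReLU networks with biases, square loss and standard Gaussian inputs, when the initialization may be designed in advance.

A *ridge-query learner* sees the labels only through their approximate correlations with single neurons of its choice, and returns a two-layer network. We prove that every such learner of polynomial size is simulated by plain gradient descent on a two-layer network. All weights are trained with one fixed step size, and the width, sample size and predetermined number of steps are polynomial. The learner is stored entirely in a task-independent initialization. The simulation tolerates inverse-polynomial gradient errors, and under such errors the converse also holds. Our initializations are highly artificial, and our polynomials have large degree.

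## 1. Introduction

Transformers can learn linear functions and small neural networks from examples in a prompt (Garg et al., 2022). A common explanation is that their layers carry out gradient descent (GD). Wang, Jiang and Li (2024) develop this explanation for general function classes: a neural network approximates the class, and the transformer runs approximate GD on that network.

This argument needs GD to find the approximant. Their convergence statement assumes a strongly convex loss, which neural networks generally lack, and its error bound grows exponentially with the number of steps at a fixed step size. Approximation alone cannot close the gap. Some classes of small two-layer networks require superpolynomial resources from any method that uses inexact square-loss gradients (Goel et al., 2020; Diakonikolas et al., 2020).

So which classes can be learned across a bridge? Pretraining is free to store the bridge's initial weights in the transformer. We must therefore ask what GD can do from the best initialization that does not depend on the task.

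In Section 3, we show that one hidden layer is enough for GD to run any efficient algorithm that has the same access to the data. In Section 4, we deduce a characterization of the learnable classes and apply it to transformers. In Section 5, we treat algorithm selection.

All of our results concern two-layer ReLU networks with biases, square loss, standard Gaussian inputs, and labels with bounded fourth moment. Our contributions are as follows.

- We compile any polynomial-size ridge-query learner into an initialization. After a predetermined polynomial number of GD steps, the network is close in $L^2$ to the learner's output. We use no projection, auxiliary data, extra input coordinates or untrained weights.
- We prove a converse for inverse-polynomially accurate gradients. In that regime, a class is efficiently learnable by GD from some initialization exactly when it has an efficient ridge-query learner.
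- We show that one initialization can run polynomially many learners and select the best result.

### 1.1. Related Work

**In-context learning.** Constructions that implement GD appear in von Oswald et al. (2023) and Akyürek et al. (2023) for linear models, in Bai et al. (2023) for two-layer networks, and in Wang et al. (2024) and Wu et al. (2024) for deeper ones. Zhang and Cao (2026) treat logistic regression. These works explain how a transformer can execute gradient steps. We study what the steps can achieve.

**Universality of gradient descent.** The idea of encoding a learning algorithm in the training of a network is due to Abbe and Sandon (2020), and was refined by Abbe et al. (2021). These are the closest results to ours. They allow arbitrary input distributions and more general learners, but use purpose-built networks whose wiring contains the simulated computation. Such specialized constructions are usually set apart from natural architectures (see Barzilai, 2026). Here the architecture is the ordinary two-layer ReLU network, and only the initialization is designed.

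Finn and Levine (2018) prove a universality theorem for deep networks in meta-learning, without polynomial bounds. Chatziafratis et al. (2019) make online GD compute by designing its data. Feldman (2008) proves an analogous equivalence between evolvability and correlational queries. Lower bounds for standard stochastic training, such as those of Barzilai and Shamir (2026), concern a different regime.

**Borrowed tools.** The use of weight scales to control the speed of training is well known (for example, Chizat et al., 2019). Random rounding of query answers appears in Impagliazzo et al. (2022). Our approximation lemma is Barron's (1993) argument.

## 2. Preliminaries

### 2.1. Neural Networks

Let $d\ge2$ and $\tilde x=(x,1)\in\mathbb R^{d+1}$. For $u\in\mathbb R^{d+1}$ put
$$r_u(x)=\max(\langle u,\tilde x\rangle,0),\qquad \mathbf 1_u(x)=\mathbf 1\{\langle u,\tilde x\rangle>0\}.$$

**Definition 2.1 (Two-layer network).** The network of width $m$ with parameters $\omega=(a_j,W_j)_{j\le m}$ is $f_\omega=\sum_j a_jr_{W_j}$.

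### 2.2. In-context Learning

A *task* is a distribution of $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $\mathbb Ey^4\le1$. Labels may be noisy, and we write $f^*(x)=\mathbb E[y\mid x]$. We use $\|\cdot\|_p$ for the $L^p$ norm and $|\cdot|$ for the Euclidean norm.

A prompt contains $N$ independent examples and an independent query $x_{N+1}$. Its loss is
$$L_N(\omega)=\frac1{2N}\sum_{i\le N}(f_\omega(x_i)-y_i)^2.$$
We write $L_\infty$ for the population loss. The derivative of ReLU at zero is taken to be zero.

**Definition 2.2 (Approximate GD).** A *$\zeta$-trajectory* is a sequence
$$\omega_{t+1}=\omega_t-\eta\,(\nabla L_N(\omega_t)+\zeta_t),\qquad |\zeta_t|\le\zeta,$$
where the errors $\zeta_t$ are otherwise arbitrary. Exact GD is a $\zeta$-trajectory for every $\zeta$.

### 2.3. Ridge-Query Learners

Let $J(v)=\mathbb E[y\,r_v(x)]$.

**Definition 2.3.** A *ridge-query learner of size $S$* is a Boolean circuit with at most $S$ gates, whose inputs are fair coins and answers to queries.

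- It makes at most $S$ adaptive queries $v\in[-1,1]^{d+1}$, written in binary.
- An answer is *valid* if it lies within $1/S$ of $J(v)$. Answers have $\lceil\log_2S\rceil+2$ fractional bits.
- It outputs $h=\sum_{j\le S}s_jr_{v_j}$, with $s_j=\pm1$ and $v_j\in[-S,S]^{d+1}$.

A run is valid if all its answers are valid.

## 3. Gradient Descent on Two-Layer Neural Networks

**Theorem 1 (Universality).** *There is an absolute constant $c$ with the following property. Let $\mathcal A$ be a ridge-query learner of size $S$, let $0<\varepsilon<1/2$, and put $P=(Sd/\varepsilon)^c$. There are a width $m\le P$, a time $T\le P$, a step size $\eta\in[1/P,1]$ and a random initialization $\omega_0$, all independent of the task, such that the following holds.*

*For every task in the sense of Section 2.2 and every $P\le N\le\infty$, with probability at least $1-\varepsilon$ there is a valid run of $\mathcal A$, with output $h$, such that every $(1/P)$-trajectory from $\omega_0$ satisfies*
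$$\|f_{\omega_T}-h\|_2\le\varepsilon .$$
*Along these trajectories all parameters are bounded by $P$, and $|W_j|\ge1/P$ before time $T$.*

*The entries of $\omega_0$ have $O(\log P)$ bits. They are fixed, except that certain biases take one of two values according to independent fair coins. These coins include the coins of the run.*

The proof is in Appendix A. It has four ingredients.

**Slow neurons store a program.** Multiplying $a_j$ by a positive number and dividing $W_j$ by it preserves the network but changes how fast neuron $j$ moves. Very slow neurons add an almost constant function $g$ to the residual. We concentrate $g$ in the tail of the coordinate $x_1$. The force that $g$ exerts on another neuron then depends on the position of that neuron's kink, so the tail acts as a table of instructions.

**The residual carries messages.** A neuron with its kink in the tail can be active on nearly all inputs. All such neurons feel the same linear component of the residual, and each can change it by moving. They use this channel to evaluate a circuit.

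**Neurons are sent out to make queries.** A neuron can read a computed vector from the channel and jump to it. There it no longer feels $g$, and it drifts under the labels. The circuit measures that drift.

**The program is erased.** The function $g$ is large. A second program, deeper in the tail and negligible in $L^2$, steers further neurons that cancel $g$ at the last step.

*Remark 3.1.* The loss is not monotone, and the guarantee concerns step $T$ only. A fixed stopping time is natural in context, since the depth of the transformer fixes the number of steps. We make no claim about standard random initializations, or about whether pretraining finds ours.

## 4. Learning Function Classes Through the Bridge

### 4.1. A Characterization

A *GD learner of size $S$* consists of a width and a stopping time, both at most $S$, a step size in $[1/S,1]$, and a circuit of size $S$ that generates the initialization from fair coins.

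Such a learner *learns a set of tasks to accuracy $\varepsilon$* if the following holds for each task, with probability $1-\varepsilon$ over its coins: every $(1/S)$-trajectory on $L_\infty$ has parameters bounded by $S$ and ends within $L^2$ distance $\varepsilon$ of $f^*$. For a ridge-query learner, we require the same accuracy of every valid run.

**Theorem 2 (Learnable classes).** *For a family $(\mathcal T_d)$ of sets of tasks, the following are equivalent.*

1. *For all $d,\varepsilon$, a GD learner of size $\mathrm{poly}(d,1/\varepsilon)$ learns $\mathcal T_d$ to accuracy $\varepsilon$.*
2. *For all $d,\varepsilon$, a ridge-query learner of size $\mathrm{poly}(d,1/\varepsilon)$ does so.*

**Corollary 4.1 (Other training methods).** *Consider a polynomial-time method that returns a two-layer network with polynomially bounded weights. Suppose it accesses the task only through inverse-polynomially accurate values of*

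- *gradients of $L_\infty$ at such networks, and*
- *correlations $\mathbb E[y\,p(x)]$ with monomials $p$ of bounded degree.*

*Then plain GD simulates the method in the sense of Theorem 1.*

Thus momentum, adaptive step sizes, restarts, layerwise training and spectral initialization add no power beyond a good initialization, up to polynomial factors and under inexact gradients.

On targets that the bridge represents, ridge queries also carry as much information as arbitrary correlational queries.

**Proposition 4.2.** *Suppose $f^*=f_\omega$ with $\sum_j|a_j||W_j|\le B$. For every $q$ with $\|q\|_2\le1$, the value $\mathbb E[yq(x)]$ is determined to within $\tau$ by at most $4B^2/\tau^2$ values of $J$, each known to within $\tau^2/(4B)$. The query points depend only on $q,B,\tau$.*

We do not claim that these points can be found efficiently. Theorem 2 also leaves barriers to two-layer approximation in place, such as those studied by Safran and Shamir (2017) for ball indicators.

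### 4.2. Transformers

We use the architecture of Wang et al. (2024) with ReLU activation. Each layer consists of residual attention, averaged over the tokens, followed by a residual MLP. As in their construction, every token carries a copy of the bridge's parameters.

**Theorem 3 (In-context simulation).** *Let $\mathcal A$ be a ridge-query learner of size $S$, and let $0<\varepsilon<1/2$. There are a transformer block with $O(1)$ layers, an initialization $\omega_0$, and numbers $N,T$, with all sizes polynomial in $Sd/\varepsilon$, such that the following holds for every task with probability at least $1-\varepsilon$.*

*The block, applied $T$ times, performs approximate GD on a two-layer network from $\omega_0$. A further $O(1)$ layers output $\hat y$ with $|\hat y-h(x_{N+1})|\le\varepsilon$, where $h$ is the output of a valid run of $\mathcal A$.*

No convexity is assumed, and the accuracy required of each step is only inverse-polynomial.

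## 5. Algorithm Selection

Bai et al. (2023) and Wang et al. (2024) select among algorithms using dedicated transformer layers. The bridge can make this selection itself.

**Theorem 4 (Selection).** *Let $\mathcal A_1,\dots,\mathcal A_k$ be ridge-query learners of size at most $S$. There is one initialization as in Theorem 1, with $P=\mathrm{poly}(kSd/\varepsilon)$, such that for every task, with probability at least $1-\varepsilon$,*
$$\|f_{\omega_T}-f^*\|_2\le\min_i\|h_i-f^*\|_2+\varepsilon ,$$
*where $h_i$ is the output of a valid run of $\mathcal A_i$.*

For example, let $0<|w|\le1/2$. Both $y=\langle w,x\rangle$ and $y=\operatorname{sign}\langle w,x\rangle$ can be learned from $\mathbb E[yx]$. One initialization therefore handles both regression and classification.

## 6. Conclusion

For Gaussian inputs and inverse-polynomial precision, GD on a two-layer ReLU bridge has exactly the power of efficient ridge-query learning. Saying that a transformer runs GD on such a network therefore restricts how it accesses the data and what it outputs. Unless the initialization is specified, it places no further restriction on the algorithm beyond efficiency. Other input distributions, gradient flow and well-scaled initializations remain open.

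## A. Proof of Theorem 1

"Polynomial" means bounded by a fixed power of $Sd/\varepsilon$. Write $x=(x_1,x')$, and split vectors in $\mathbb R^{d+1}$ accordingly as $u=(u_w,u',u_b)$. Let $\mathbf e_b=(0,0,1)$, and let $\varphi,\Phi$ be the Gaussian density and distribution function.

Since $\mathbb E\tilde x\tilde x^\top=I$, we have
$$\|r_u-r_v\|_2\le|u-v|,\qquad |\mathbb E[F\mathbf 1_u\tilde x]|\le\|F\|_2 .$$
Also $\|r_u\|_4\le2|u|$. Put
$$G(v)=\mathbb E[y\mathbf 1_v\tilde x]=\nabla J(v),\qquad M(v)=\mathbb E[\mathbf 1_v\tilde x\tilde x^\top].$$
Both have norm at most one and are unchanged by positive scaling of $v$.

### A.1. Standard Estimates

**Lemma A.1.**

(a) *If $|v|=1$ and $t\le1/4$, then $\Pr(|\langle v,\tilde x\rangle|\le t)=O(t)$. Moreover,*
$$|G(v)-G(\hat v)|+\|M(v)-M(\hat v)\|=O(|v-\hat v|^{1/3}).$$

(b) *With probability $1-\varepsilon/2$, the empirical versions of $G(v)$, of $\mathbb E[r_u\mathbf 1_v\tilde x]$ for $|u|\le1$, and of the probabilities of slabs are uniformly accurate to within $\mathrm{poly}(d/\varepsilon)N^{-1/3}$.*

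(c) *Let $p$ be a fixed polynomial. Let $\psi$ be smooth and compactly supported, with its support and its derivatives of orders $0,\dots,4$ polynomially bounded. Then $\psi(x_1)p(x_i)$ can be approximated in $L^2$, to any inverse-polynomial accuracy, by polynomially many terms $\pm r_u$ with $|u|$ and $1/|u|$ polynomial.*

*Proof.* (a) Either the spatial part or the bias of $v$ has norm at least $1/2$. In both cases $\langle v,\tilde x\rangle$ has bounded density on $[-1/4,1/4]$. Hence
$$\Pr(\mathbf 1_v\ne\mathbf 1_{\hat v})\le O(t)+|v-\hat v|^2/t^2.$$
Take $t=|v-\hat v|^{2/3}$ and apply Hölder's inequality.

(b) Every quantity is a bounded combination of expectations $\mathbb E[F\mathbf 1_C]$. Here $F$ is $y\tilde x_i$ or $\tilde x_i\tilde x_l$, so $\mathbb EF^2\le3$, and $C$ is an intersection of two halfspaces. Symmetrization, Sauer's lemma and the maximal inequality for Rademacher sums bound the expected uniform error by $O(\sqrt{d\log N/N})$. Apply Markov's inequality.

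(c) Cut off $p$ smoothly outside a polynomially long interval. The resulting function of two variables has Fourier transform bounded by $\mathrm{poly}\cdot(1+|\xi|)^{-4}$. Discard frequencies above a polynomial bound. Random sampling of the remaining Fourier integral gives an $L^2$ approximation by polynomially many cosines. Interpolate each cosine piecewise linearly on a polynomially long interval, keeping it constant outside. Finally discard neurons of negligible norm. ∎

### A.2. A Normal Form for the Learner

Our network will measure $Q(v)$, the last coordinate of $M(v)G(v)$.

**Lemma A.2.** *There is a circuit $\mathcal A'$ of polynomial size $n_0$ with the following properties.*

1. *It queries $Q$ with tolerance $1/n_0$.*
2. *It outputs $h'=\sum_j\chi_js_jr_{v_j}$, where $\chi_j\in\{0,1\}$ and the signs $s_j$ are fixed.*
3. *In each query or output vector $v$, the coordinates $v_w,v_b$ are fixed in advance. Also $|v'|\ge1/n_0$ and $|v|\le n_0$.*
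4. *Each valid run determines a valid run of $\mathcal A$ with $\|h'-h\|_2\le\varepsilon/2$.*

*Proof.* The function $J$ is 1-Lipschitz and positively homogeneous. After a small perturbation and a rescaling, it suffices to compute $j(\beta)=J(\theta,\beta)$ to inverse-polynomial accuracy. Here $\theta$ is a unit vector, and $|\beta|$ and $1/|\theta'|$ are polynomial.

For $v=(\theta,\beta)$ we have $\mathbb E[\mathbf 1_v\tilde x]=(\varphi(\beta)\theta,\Phi(\beta))$ and $j'(\beta)=\mathbb E[y\mathbf 1_v]$. Therefore
$$Q(\theta,\beta)=\varphi(\beta)j(\beta)+\Theta(\beta)j'(\beta),\qquad \Theta(\beta)=\Phi(\beta)-\beta\varphi(\beta).$$
The function $\Theta$ is positive and increasing, since $\Theta'=\beta^2\varphi$ and $\Theta(-\infty)=0$. Put $I(\beta)=\exp\int_0^\beta\varphi/\Theta$, which is also increasing. For $\beta\ge-\beta_0$,
$$j(\beta)=\frac{I(-\beta_0)}{I(\beta)}\,j(-\beta_0)+\int_{-\beta_0}^{\beta}\frac{I(s)}{I(\beta)\Theta(s)}\,Q(\theta,s)\,ds .$$

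Take $\beta_0$ to be a large multiple of $\sqrt{\log(Sd)}$. Then $j$ is negligible on $(-\infty,-\beta_0]$, and $1/\Theta(-\beta_0)$ is polynomial. The weight in the integral is thus polynomially bounded and polynomially Lipschitz. By Lemma A.1(a), a Riemann sum with polynomially many terms suffices. We round $\beta$ to a grid and store the weights in a table.

To obtain property 3, round $(v_w,v_b)$ to a polynomial grid. Ask the query at every grid point and retain the answer needed. For each output neuron, first perturb $v'$ away from zero. Then provide one term for each sign and each grid point, and select one of them with the bits $\chi_j$. ∎

We may enlarge $n_0$ so that it exceeds $d$, $1/\varepsilon$ and any given constant.

**Reading the answers.** Let the queries be $v_1,\dots,v_k$, with $k\ge1$. Let $K\le n_0$ be an integer to be fixed below. For $0\le i\le k$ and $\iota\in\{0,1\}$, define
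$$D^{(i)}=\sum_{l\le i}M(v_l)G(v_l)+(k-i)\,\mathbb E[y\tilde x],\qquad X_{i,\iota}=D^{(i)}_b-(K+\iota)D^{(i)}_w. \tag{1}$$
Then
$$D_b^{(i)}=(K+1)X_{i,0}-KX_{i,1},\qquad Q(v_i)=D^{(i)}_b-D^{(i-1)}_b+D_b^{(0)}/k.$$
It therefore suffices to know each $X_{i,\iota}$ to within $2\gamma$, where $\gamma=n_0^{-3}$.

For each $X=X_{i,\iota}$, use $\ell$ fresh coins $\epsilon_a\in\{0,1\}$ to form $U=\gamma\sum_{a\le\ell}2^{-a}\epsilon_a$. Introduce *comparators* $\mathbf 1\{X+U>\vartheta\}$, one for each $\vartheta\in\gamma\mathbb Z\cap[-2n_0^3,2n_0^3]$. Their sum determines $X$ to within $2\gamma$.

Call the coins *good* if every $X+U$ is at distance at least $\gamma2^{-\ell-1}$ from $\gamma\mathbb Z$. Given the earlier coins, at most one of the $2^\ell$ values of $U$ violates this condition. So the coins are good with probability $1-\varepsilon/2$ for a polynomial choice of $2^\ell$.

We now have a circuit made of coins, comparators, and NAND gates with one or two inputs. We call all of these *gates*.

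### A.3. Prescribing Forces

Let $H$ range over the functions $1$, $x_2,\dots,x_d$ and $H_*=(|x'|^2-d+1)/2$. Given smooth compactly supported functions $\Psi_H$, define
$$g(x)=\sum_HH(x')\frac{\Psi_H''(x_1)}{\varphi(x_1)},\qquad V_g(u)=\mathbb E[g\,r_u]. \tag{2}$$
For $u_w\ne0$, define the *kink* $\xi=-u_b/u_w$ and the *tilt* $z=u'/u_w$. Integrating by parts twice gives
$$V_g(u)=|u_w|\sum_H\mathbb E\big[H(x')\,\Psi_H(\xi-\langle z,x'\rangle)\big]. \tag{3}$$

A *window* is a compact interval of length at most one, together with a sign for $u_w$ and a potential
$$\mathcal U(u)=\langle p,u\rangle+\frac{\alpha(u_b+\xi_0u_w)^2+\beta|u'|^2}{2u_w}.$$
Given a parameter $n\ge1$, we say that $u$ is *inside* the window if $u_w$ has that sign and the interval contains $[\xi-n|z|,\xi+n|z|]$.

**Lemma A.3.** *Consider polynomially many windows, with polynomially bounded data and inverse-polynomial gaps. There are functions $\Psi_H$, supported near the windows and with polynomially bounded derivatives up to any fixed order, such that*
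$$|\nabla V_g(u)-\nabla\mathcal U(u)|\le\mathrm{poly}\cdot e^{-n^2/4}$$
*whenever $u$ is inside a window. The $\Psi_H$ depend linearly on the coefficients $p,\alpha,\beta$. The bound persists if we add functions of polynomial $C^1$ norm that vanish on the windows.*

*Proof.* On a window with $u_w>0$, set
$$\Psi_1(t)=p_w-p_bt+\tfrac\alpha2(t-\xi_0)^2,\qquad \Psi_{x_i}(t)=-p_i(t-\xi_0),\qquad \Psi_{H_*}(t)=\tfrac{\beta-\alpha}2(t-\xi_0)^2 .$$
For $u_w<0$, reverse all signs. Cut these polynomials off smoothly in the gaps.

Without the cutoffs, (3) equals $\mathcal U$ exactly, because $\mathbb E[H_*\langle z,x'\rangle^2]=|z|^2$. Changes outside the window matter only when $|\langle z,x'\rangle|>n|z|$, an event of probability at most $2e^{-n^2/2}$. Differentiate (3) and apply the Cauchy–Schwarz inequality. ∎

### A.4. Running the Circuit

We first analyze an idealized system. Neuron $j$ contributes $s_jr_{u_j}$ to the network and has a *mobility* $\mu_j>0$. Let $F_t$ be the sum of the neurons in this subsection, which we call *mobile*. Their dynamics are
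$$u_j^+=u_j-\mu_js_j\Big(\nabla V_g(u_j)+\mathbb E[(F_t-y)\mathbf 1_{u_j}\tilde x]\Big)+\text{an error of norm at most }\varrho. \tag{4}$$

**Neurons.** There are three kinds.

- Each gate is a neuron with sign $+1$ and mobility $\nu$.
- Each query has a *probe*, with sign $+1$ and mobility $\mu$.
- Each term of $h'$ has an *output neuron*, with sign $s_j$ and mobility $\nu$. It also acts as a one-input gate that computes $\chi_j$ and feeds no other gate.

**Schedule.** Divide time into slots of four steps. Each slot evaluates one gate or *launches* one probe or output neuron. Gates are evaluated in topological order. Probe $i$ is launched after $v_i$ has been computed. The comparators for $X_{i,\iota}$ are evaluated while exactly $i$ probes have been launched. Output launches come last. Let $T$ be the total number of steps.

**Scales.** Let $n=n_0^{O(1)}$ bound the number of mobile neurons, $T$, $2n_0^3$ and $2^{\ell+1}/\gamma$. For a large absolute constant $C$, put
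$$R=n^{-C},\quad\delta=R^C,\quad\sigma=\delta^C,\quad\mu=\sigma^C,\quad\delta'=\mu^C,\quad\nu=(\delta')^C,\quad\varrho=\nu^C,\quad\Lambda=\mu^{-3}.$$
The notation $\tilde O$ hides a factor $n^{O(1)}$ whose exponent does not depend on $C$. Let $K$ be the least integer with $e^{-K^2/4}\le\varrho^4$. Then $K=O(\sqrt{\log n})$, so $K\le n_0$ for large $n_0$.

**States.** Neuron $j$ has a state for each time $t$ and each *lane* $l\in\{0,1\}$. Its nominal position is $\bar u=R(1,0,-\xi_0)$, where
$$\xi_0=-K-\iota_j-10\delta\big(1+t+(T+1)(2j+l)\big).$$
Here $\iota_j=\iota$ for a comparator of $X_{i,\iota}$, and $\iota_j=0$ otherwise. The window of the state has center $\xi_0$, radius $\delta$ and $u_w>0$. A coin starts in the lane given by its value. All other neurons start in lane 0.

Each state has a successor position $\bar u^+$ and two multipliers $A,B$. By default, the successor is the next position in the same lane, and $A=B=1$. We choose its potential so that
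$$\mu_js_j\,\mathcal U(u)=\langle\bar u-\bar u^+,u\rangle+\frac R{2u_w}\left(\frac{1-A}{1+\xi_0^2}(u_b+\xi_0u_w)^2+(1-B)|u'|^2\right).$$

A neuron inside one of these windows is inactive with probability at most $\varrho^4$. So, up to an error $\varrho$, the expectation in (4) is the common vector
$$c_t=\mathbb E[(F_t-y)\tilde x],$$
and the neuron contributes $s_ju_j$ to this vector.

Let $e=u-\bar u$ be the deviation, and let $\kappa=(\xi_0,0,1)/\sqrt{1+\xi_0^2}$. Differentiating $\mathcal U$ gives
$$e^+=e+(A-1)\langle\kappa,e\rangle\kappa+(B-1)(0,e',0)-\mu_js_jc_t+O\!\left(\frac{(1+|A|+|B|)|e|^2}{R}+\varrho\right). \tag{5}$$
The quadratic error is absent when $A=B=1$.

We make three modifications in a slot beginning at time $t$.

*Speaking.* A gate in lane 1 may have its nominal position at time $t+1$ displaced by a small vector, which it *emits*. Its multipliers remain 1.

- In a NAND slot, each input emits $\sigma\mathbf e_b$.
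- In a comparator slot, the $a$th coin of $U$ emits $\mu\gamma2^{-a}\mathbf e_b$.
- In the launch slot for $v$, each bit of $v'$ emits $\sigma$ times its two's-complement place value along its coordinate. The total is $\sigma(0,v',0)$.

*Listening.* For the gate being evaluated, place the kinks at times $t+1$ and $t+2$ at distances $3\delta'$ and $6\delta'$ from the kink at time $t$. Give these three windows radius $\delta'$ and multipliers
$$A=0,\quad -1,\quad -s_j\Lambda.$$
Shift the third successor by $-\Lambda\nu\theta\kappa$, for a threshold $\theta=\tilde O(1)$ specified below. We still measure the deviation from the unshifted position.

At time $t+3$, remove the central interval of length $2\nu$ from the window. The two remaining windows have $A=B=1$, and their successors lie in different lanes.

*Launching.* Let $\lambda=R$ for a probe and $\lambda=1$ for an output neuron. At times $t,t+1,t+2$, use
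$$B=0,\quad-1,\quad-\frac{s_j\lambda}{\mu_j\sigma}.$$
The third successor is $\lambda(v_w,0,v_b)$, which is known in advance by Lemma A.2. An output neuron has these instructions only in lane 1.

**The background.** All gaps between windows are at least $\nu$, and all coefficients are at most $\nu^{-4}$. Apply Lemma A.3. The windows form two clusters, within $\sqrt\delta$ of $-K$ and of $-K-1$.

For each cluster and each $H$, add a smooth correction supported in $[-K-\iota-3\sqrt\delta,\,-K-\iota-2\sqrt\delta]$, so that the first $q$ moments of that cluster's part of $\Psi_H$ vanish. This can be done with rescaled copies of $q$ fixed bump functions dual to the monomials. The bound on $\|\Psi_H''\|_{L^1(\mathbb R)}$ is then $C_q\nu^{-O(1)}$, with an exponent independent of $q$. Let $g$ be the resulting function (2).

Suppose that $u\ne0$ and $|u'|\ge|u|/n^3$. Then
$$\nabla V_g(u)=\sum_H\int\Psi_H''(t)\,\mathbb E[H\mathbf 1_u\tilde x\mid x_1=t]\,dt.$$
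The conditional expectation is a Gaussian integral of a polynomial over a halfspace whose boundary moves with speed at most $n^3$. Its $q$th derivative is therefore at most $C_qn^{O(q)}$ on the clusters. Taylor's theorem and the vanishing moments give
$$|\nabla V_g(u)|\le C_q\nu^{-O(1)}\big(n^{O(1)}\sqrt\delta\big)^q\le\varrho \tag{6}$$
for a large constant $q$. Thus launched neurons feel almost no force from $g$.

**Proposition A.4.** *Suppose the coins are good, the neurons start within $\varrho$ of their nominal positions, and (4) holds. With suitable task-independent thresholds, all mobile neurons have norms in $[R/n^2,2n]$ up to time $T$, and $\|F_T-h'\|_2=\tilde O(R)$.*

*Proof.* We prove three claims by induction on time.

1. Every unlaunched neuron is inside its intended window. Every evaluated gate is in the lane of its value.
2. An unlaunched probe has deviation $\tilde O(\mu)$. Any other unlaunched neuron has deviation $\tilde O(\nu)$ before its step with $|A|=\Lambda$, and $\tilde O(\Lambda\nu)$ afterwards. Its component $e'$ remains $\tilde O(\nu)$.
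3. A launched neuron is within $\lambda\sqrt\mu$ of $\lambda v$.

*Deviations.* The claims imply the stated norm bounds and $\|F_t-y\|_2\le n^3$. A default step therefore changes a deviation by at most $2\mu_jn^3$. Multipliers $0$ and $-1$ do not enlarge it. Except in a launch step, the quadratic error in (5) is $\tilde O(\mu^2/R)$ for probes and at most $\nu^{3/2}$ for other neurons. Each neuron is amplified by $\Lambda$ at most once. Summing over at most $n$ steps proves claim 2.

Deviations and emissions are far smaller than $R$ times the relevant window radii. This proves the window assertion, except at split windows, which we treat below.

*The channel.* Put $\Delta c=c_{t+1}-c_t$ at the start of a slot. No neuron changes lane or is launched during this step. By (6), each previously launched neuron moves by at most $2\mu_jn^3$. Hence
$$\Delta c=b_t\mathbf e_b+(\text{sum of emissions})+\tilde O(\mu), \tag{7}$$
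where $b_t$ is the signed sum of the scheduled bias increments. The two lanes have equal increments. So before the output launches, $b_t$ depends only on the slot.

In a comparator slot we need the last term of (7) more precisely. No output has been launched, so $\|F_t\|_2=\tilde O(R)$.

- Each waiting probe moves by $\mu(\mathbb E[y\tilde x]+\tilde O(R))$.
- By (6), claim 3 and Lemma A.1(a), launched probe $l$ moves by $\mu(G(v_l)+\tilde O(R))$. The derivative of $u\mapsto\mathbb E[r_u\tilde x]$ is $M(u)$, so it changes $c$ by $\mu(M(v_l)G(v_l)+\tilde O(R))$.
- All other deviations contribute $\tilde O(\Lambda\nu)$.

With $D^{(i)}$ as in (1), we obtain
$$\Delta c=(b_t+\mu U)\mathbf e_b+\mu D^{(i)}+\tilde O(\mu R). \tag{8}$$

*Evaluating a gate.* The vectors $\kappa$ of the three listening states differ by $O(\delta')$. Applying (5) twice gives
$$\langle\kappa,e_{t+2}\rangle=-\nu s_j\langle\kappa,\Delta c\rangle+\tilde O(\nu\delta').$$
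The third step gives
$$e_{t+3}=\Lambda\nu\big(\langle\kappa,\Delta c\rangle-\theta+\tilde O(\delta')\big)\kappa+\tilde O(\nu). \tag{9}$$

Consider the quantity $\sqrt{1+\xi_0^2}\,\langle\kappa,\Delta c\rangle-b_t$. For a NAND gate, (7) shows that it equals $\sigma$ times the number of true inputs, up to $\tilde O(\mu)$. Choose $\theta$ to correspond to the midpoint between the two relevant counts. For a comparator, (8) shows that it equals $\mu(X_{i,\iota}+U+\tilde O(R))$. Choose $\theta$ to correspond to $\mu\vartheta$.

The coins are good, so in both cases $|\langle\kappa,\Delta c\rangle-\theta|\ge\mu/n^3$, and the sign gives the value of the gate. By (9), the kink at time $t+3$ is at distance at least $\nu/\mu$ from the center, on the side determined by that sign. Its tilt is only $\tilde O(\nu/R)$. The neuron is therefore inside one of the two split windows. Assigning their successors accordingly proves claim 1.

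*Launching.* By (7), $\Delta c'=\sigma v'+\tilde O(\mu)$. The multipliers $0$ and $-1$ give $e'_{t+2}=-\mu_js_j\Delta c'$, up to the errors in (5). The third multiplier turns this into $\lambda v'$.

For a probe, all errors together have size $\lambda\,\tilde O(\mu/(\sigma R))$. For an output neuron, they have size
$$\tilde O\!\left(\frac{\mu+\sqrt\nu}{\sigma}+\frac{\Lambda^2\nu}{\sigma R}\right).$$
By (6), the later drift is at most $2\mu_jn^4$. These bounds prove claim 3.

At time $T$, the launched output neurons are exactly those with $\chi_j=1$. Every other mobile neuron has norm $\tilde O(R)$. ∎

### A.5. Erasing the Background

Since $K=O(\sqrt{\log n})$, the factor $1/\varphi$ in (2) is polynomial. By Lemma A.1(c), there is a network
$$\tilde g=\sum_{i\le m_1}s_ir_{\hat u_i},\qquad\|\tilde g-g\|_2\le\varrho/10.$$
Let $Z$ be a polynomial bound on $m_1$, $\max_i|\hat u_i|$ and $10/\varrho$.

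Choose $K'>0$ so that $\pi:=\varphi(K')=Z^{-C'}$, for a large constant $C'$. Then $K'=O(\sqrt{\log Z})\le Z$. For each $i$, add an *eraser* with sign $-s_i$ and mobility $\mu_*=\pi^{-3/5}$. Its nominal position at time $t<T$ is
$$(-1,0,\xi_{i,t}),\qquad \xi_{i,t}=-K'-3Z^{-3}(iT+t).$$
Its nominal position at time $T$ is $\hat u_i$. Before time $T$, an eraser is thus active only in the far tail.

Give these states windows of radius $Z^{-3}$, with $u_w<0$, and the linear potentials that send each position to its successor. Lemma A.3 provides a background $g_2$. Its coefficients are at most $Z^{O(1)}/\mu_*$, and $\varphi$ is within a constant factor of $\pi$ on its support. Therefore
$$\|g_2\|_2\le\frac{Z^{O(1)}}{\mu_*\sqrt\pi}=Z^{O(1)}\pi^{1/10}. \tag{10}$$

An eraser within $Z^{-6}$ of its nominal position is inside its window, and is active with probability $O(\pi)$. The erasers then have total $L^2$ norm at most $Z^{O(1)}\pi^{1/4}$.

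Let $\mathcal R$ be the whole residual apart from $g_2$. We have $\|\mathcal R\|_4\le Z^{O(1)}$. Hölder's inequality with exponents $4$, $12$ and $3/2$ bounds its effect on an eraser in one step by
$$\mu_*\big|\mathbb E[\mathcal R\mathbf 1_u\tilde x]\big|\le Z^{O(1)}\mu_*\pi^{2/3}=Z^{O(1)}\pi^{1/15}. \tag{11}$$

The exponents of $Z$ here do not depend on $C'$. Choose $C'$ so that (10), (11) and the erasers' total $L^2$ norm are all at most $Z^{-9}$. Allowing further errors of $Z^{-9}$ per step, the erasers stay within $Z^{-7}$ of their nominal positions. They and $g_2$ perturb (4) by less than $\varrho/10$. At time $T$, the erasers cancel $\tilde g$ to within $Z^{-6}$ in $L^2$.

Finally, use Lemma A.1(c) to choose a network $\tilde g_2$ with $\|\tilde g_2-g_2\|_2\le Z^{-10}/\mu_*$.

### A.6. Realization by Plain Gradient Descent

The network consists of the mobile neurons, the erasers, and the neurons of $\tilde g$ and $\tilde g_2$. Give the last two groups a common mobility $\mu_0$. Initialize
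$$a_j=s_j\sqrt{\mu_j/\eta},\qquad W_j=u_j/|a_j|.$$
At all times define $u_j=|a_j|W_j$ and $\hat\mu_j=\eta a_j^2$. Let $\hat G_j$ be the empirical mean of $(f_\omega-y)\mathbf 1_{u_j}\tilde x$. The gradients are $a_j\hat G_j$ for $W_j$ and $\langle W_j,\hat G_j\rangle$ for $a_j$. While $a_j$ keeps its sign, an exact GD step therefore gives
$$\frac{a_j^+}{a_j}=1-\frac{\eta^2s_j\langle u_j,\hat G_j\rangle}{\hat\mu_j},\qquad u_j^+=\frac{a_j^+}{a_j}\big(u_j-\hat\mu_js_j\hat G_j\big). \tag{12}$$

As long as the bounds of Sections A.4 and A.5 hold, $\sum_j|u_j|$ is at most a polynomial that is already fixed. On the event of Lemma A.1(b), the same is true of every $|\hat G_j|$. We now make three choices in order.

1. Choose $\mu_0$ so small that the background neurons move in total by less than $Z^{-11}/\mu_*$, and each by less than a quarter of its norm.
2. Choose $\eta$ so small that the ratios in (12), accumulated over $T$ steps, are as close to one as required.
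3. Choose $N$ large, and choose the gradient error $\zeta$ and the rounding error of $\omega_0$ small.

The last two choices make each step equal to
$$u_j^+=u_j-\mu_js_j\,\mathbb E[(f_\omega-y)\mathbf 1_{u_j}\tilde x]$$
up to any prescribed inverse-polynomial error. By induction on time, the mobile neurons satisfy (4), and the erasers satisfy the bounds of Section A.5.

We have made a constant number of choices, each polynomial in the preceding ones. All resources are therefore polynomial, and the bounds on $|u_j|$ give the stated bounds on the parameters. The coins affect only the initial lanes, which differ only in the bias.

With probability $1-\varepsilon$, the coins are good and Lemma A.1(b) holds. On this event,
$$\|f_{\omega_T}-h\|_2\le\|h'-h\|_2+\tilde O(R)+O(Z^{-6})\le\varepsilon .$$
The simulated run is determined by the task and the coins, so it is the same for all trajectories. ∎

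## B. Proofs for Sections 4 and 5

**Lemma B.1.** *A polynomial-size circuit with ridge queries can compute $\nabla L_\infty(\omega)$ to any inverse-polynomial accuracy, given the binary parameters of a network of polynomial width and polynomially bounded weights.*

*Proof.* The gradient is a combination, with polynomially bounded coefficients, of the vectors $G(W_j)$ and $\mathbb E[r_{W_i}\mathbf 1_{W_j}\tilde x]$. The latter do not involve the labels. By Lemma A.1(b), one fixed sample of polynomial size, stored in the circuit, approximates all of them.

If $W_j=0$, then $G(W_j)=0$. Otherwise normalize $W_j$ to a unit vector $v$. Lemma A.1(a) gives
$$G_i(v)=\frac{J(v+t\mathbf e_i)-J(v)}t+O(t^{1/3}).$$
Take $t$ inverse-polynomial, with a still smaller query tolerance and rounding error. ∎

**Proof of Theorem 2.** Statement 2 implies statement 1 by Theorem 1 with $N=\infty$, using accuracy $\varepsilon/2$ for both the learner and the simulation.

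Conversely, generate the GD learner's initialization and follow its updates using Lemma B.1. Keep the gradient and rounding errors small enough that every valid run is a $(1/S)$-trajectory. Output the final network, absorbing $|a_j|$ into $W_j$. ∎

**Proof of Corollary 4.1.** Lemma B.1 supplies the gradients. By polarization, a monomial of bounded degree is a combination of boundedly many powers of linear forms. Piecewise linear interpolation approximates each power in $L^2$ by polynomially many neurons. The method is therefore a ridge-query learner of polynomial size. ∎

**Proof of Proposition 4.2.** We use the weak regularity argument of Frieze and Kannan (1999). Put $\lambda=\tau/(2B)$ and start with $\tilde q=0$. While some unit vector $v$ has $|\mathbb E[(q-\tilde q)r_v]|>\lambda$, add $\pm\lambda r_v$ to $\tilde q$, with the sign of that correlation.

Each addition lowers $\|q-\tilde q\|_2^2$ by at least $\lambda^2$, so there are at most $\lambda^{-2}$ additions. At termination,
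$$|\mathbb E[y(q-\tilde q)]|\le B\lambda=\tau/2.$$
The coefficients of $\tilde q$ have total absolute value at most $1/\lambda$. Hence the stated values of $J$ determine $\mathbb E[y\tilde q]$ to within $\tau/2$. ∎

**Proof of Theorem 3.** Apply Theorem 1 with accuracy $\varepsilon^2/8$.

First replace the derivative of ReLU by a linear ramp on $[0,\varsigma]$. This changes only the terms with $0<\langle W_j,\tilde x_i\rangle<\varsigma$. Since $|W_j|\ge1/P$, Lemma A.1(a,b) makes their fraction smaller than any prescribed inverse polynomial, for suitable polynomial $N$ and $1/\varsigma$. By Markov's inequality, the empirical fourth moments of $|x|$ and $y$ are at most $\mathrm{poly}(d/\varepsilon)$ with probability $1-\varepsilon/8$. The Cauchy–Schwarz inequality then bounds the change in the gradient by $1/(2P)$.

With probability $1-\varepsilon/8$, all entries of the prompt are polynomially bounded. Each token can compute its modified gradient with a constant number of layers of sums, ReLUs and products. This includes multiplication by the flag that excludes the query token. An MLP of polynomial width approximates a product to inverse-polynomial accuracy, by interpolating the squares in $4ab=(a+b)^2-(a-b)^2$.

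One attention head with constant scores averages these gradients and updates every copy of the parameters. One MLP clears the workspace, using $t=\max(t,0)-\max(-t,0)$. The resulting block generates a $(1/P)$-trajectory.

A final forward pass evaluates $f_{\omega_T}(x_{N+1})$ to within $\varepsilon/2$. Products with a zero flag are computed exactly as zero by a symmetric interpolation. Hence the query token does not affect the trajectory. Theorem 1 and Chebyshev's inequality complete the proof. ∎

**Proof of Theorem 4.** Run all $k$ learners. For each output $h_i$, estimate
$$\mathbb Eh_i^2-2\,\mathbb E[yh_i]=\|h_i-f^*\|_2^2-\|f^*\|_2^2$$
to within $\varepsilon^2/8$. The first term is computed from a stored sample, as in Lemma B.1. The second is computed from ridge queries.

Return the output with the smallest estimate. Its distance from $f^*$ exceeds the minimum by at most $\varepsilon/2$. This procedure is a ridge-query learner of size $\mathrm{poly}(kSd/\varepsilon)$. Apply Theorem 1 with accuracy $\varepsilon/2$. ∎
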